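# The number of classes enters additively in cost-sensitive selective sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels are needed for cost-sensitive prediction under the multiclass logistic model with bounded scores. For $d$ features, $K$ classes and any covariate sequence fixed in advance, we give an efficient algorithm that requests $\widetilde O(dK+d\,v(C)/\epsilon^2)$ labels and is within $\epsilon$ of the Bayes cost on all other rounds. Here $v(C)$ is the largest mean squared difference between two columns of the cost matrix. Both terms are necessary, up to logarithms, for every balanced cost matrix over a wide range of parameters. In particular, deciding between a few groups of classes costs no more than if each group shared one weight vector, apart from a single payment of $\widetilde O(dK)$ labels. This fails for links that are only smooth and strongly convex. Our main tool is an estimator for generalized linear models: gradient descent with random complex weights. Its bias is negligible on every fixed design whose leverage scores are below $1/K$ by a polylogarithmic factor.

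## 1. Introduction

A selective sampler predicts on a stream of examples and pays only for the labels it requests. For two classes and linear label noise, about $d/\epsilon^2$ labels give accuracy $\epsilon$ on the rest of any fixed stream (Cesa-Bianchi et al., 2009; see also Dekel et al., 2010). Agarwal (2013) extended this framework to multiclass generalized linear models (GLMs), and asked how the structure of a cost matrix changes the label complexity.

The simplest test of that question has $K$ classes in two equal groups, where only confusing the groups is penalized. Agarwal's bound is then at best of order $d^2K^2/\epsilon^2$. He suspected that a factor of the group size is unavoidable unless the weights are aligned with the groups, and left the optimal dependence on $d$ and $K$ open. Later results do not settle this. The bounds of Krishnamurthy et al. (2017) and Sekhari et al. (2023) multiply the accuracy term by the complexity of a regression class, which here has about $dK$ parameters. Chen & Biros (2023) control logistic loss on a pool, and Njike & Siebert (2023) treat nonparametric models.

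We show that the answer for the logistic model is
$$\widetilde\Theta\Big(dK+\frac{d\,v(C)}{\epsilon^2}\Big).$$
For two groups this is $dK+d/\epsilon^2$, so structure in the costs helps even when the weights have none. The upper bound holds for every well-conditioned analytic link. We also give a smooth, strongly convex link that needs almost $dK/\epsilon^2$ labels. Agarwal's suspicion is therefore essentially right for the class of links in his theorems, and wrong for their main example.

Classical asymptotics suggest the term $d\,v(C)/\epsilon^2$ when $\epsilon\to0$ with $d$ and $K$ fixed. The difficulty is to attain it with about one label per parameter, where bias can dominate. Even for two classes, the fixed-design confidence intervals of Li et al. (2017) and Jun et al. (2021) need at least order $d^2$ observations. Mason et al. (2022) trace this to the bias of maximum likelihood and suggest bias correction. The jackknife reaches order $d^{3/2}$ under conditions on a random design (Lin et al., 2024), and Gaussian designs are understood at order $d$ (Sur & Candès, 2019). Our estimator works with $\widetilde O(dK)$ observations and assumes only small leverage scores. It also gives a new regret bound for multinomial logistic bandits.

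The estimator weights each observation by a complex random variable with mean one and all higher moments zero. The closest idea we know is that of Stefanski (1989), who cancels Gaussian noise by adding imaginary noise. Our weights need no knowledge of the noise law. Koltchinskii & Zhilova (2021) study bias reduction for smooth functionals in Gaussian models. Our lower bounds use moment-matched priors (Lepski et al., 1999) hidden along a random direction (Diakonikolas et al., 2017).

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. The supplement contains the proofs.

## 2. Setup and assumptions

### 2.1. Generalized linear models

The covariates $x_1,\dots,x_T\in\mathbb R^d$ are arbitrary but fixed before the labels are drawn. They are revealed one at a time. The labels $y_t\in\{e_1,\dots,e_K\}$ are independent, with
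$$\mathbb E\,y_t=p(x_t):=\nabla\Phi(W^*x_t).$$
The convex function $\Phi$ is known and $W^*\in\mathbb R^{K\times d}$ is unknown. Write $\Pi=\mathbf 1\mathbf 1^T/K$.

**Assumption 1.** *We have $\|x_t\|_2\le R$ and $\|W^*x_t\|_\infty\le B$ for all $t$. The rows of $W^*$ have norm at most $\omega$ and sum to zero.*

**Assumption 2.** *For some $\kappa\ge1$, the map $\nabla\Phi$ extends holomorphically to the points of $\mathbb C^K$ at $\ell_\infty$-distance less than $1/\kappa$ from the box $[-B-1,B+1]^K$. On this set, $\|K\nabla\Phi\|_\infty\le\kappa$ and $\|K\nabla^2\Phi\|_{\rm op}\le\kappa$. On the box, $K\nabla^2\Phi+\Pi\succeq I/\kappa$.*

We treat $B$ and $\kappa$ as constants. The small positive constants $c,c_0,c_1,\dots$ and the notation $\lesssim$ may depend on them. The notation $\widetilde O$ also hides logarithms, which is the only way $R$ and $\omega$ enter the label and regret bounds.

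### 2.2. The main example

**Example 1 (Multiclass logistic model).** Let $\Phi(u)=\log\sum_je^{u_j}$. Within distance $1$ of the box, $\operatorname{Re}\sum_je^{u_j}\ge Ke^{-B-2}/2$. Hence $p=\nabla\Phi$ has entries of modulus at most $2e^{2B+4}/K$, which also bounds the Hessian $\operatorname{diag}(p)-pp^T$. On the box, the Hessian is at least $e^{-2B-2}(I-\Pi)/K$. So Assumption 2 holds with $\kappa=e^{O(B+1)}$, independently of $K$.

### 2.3. Cost-sensitive prediction

Let $C_a\in\mathbb R^K$ be the column of costs for predicting class $a$. The excess cost of the prediction $\hat y_t$ and the regret are
$$\mathrm{reg}_t=\langle C_{\hat y_t},p(x_t)\rangle-\min_a\langle C_a,p(x_t)\rangle,\qquad R_T=\sum_t\mathrm{reg}_t .$$
Let $N_T$ be the number of queries. Let $T_\epsilon$ count the rounds on which some class has excess cost in $(0,\epsilon]$. Our measure of the cost matrix is
$$v=v(C)=\max_{a,b}\frac1K\|C_a-C_b\|_2^2 .$$
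We assume $v>0$. We call $C$ *balanced* if its columns have equal sums, so that no prediction is favored when the label is uniform.

## 3. Selective sampling with complex weights

### 3.1. The estimator

An informal calculation shows why bias matters. Query each basis vector $m$ times and predict at $x=\mathbf 1/\sqrt d$. Each maximum likelihood weight has first-order bias of order $K/m$. These biases can add up to $K\sqrt d/m$ at $x$, and they need not average out over a group of classes. The standard deviation of the estimated group probability is only of order $1/\sqrt m$.

We remove the bias with random weights. Let $r$ be uniform on $[0,1]$, let $\theta$ be independent with density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$, and put $\zeta=4re^{i\theta}$. Then $\mathbb E\zeta=1$ and $\mathbb E\zeta^k=0$ for all $k\ge2$. Consequently
$$\mathbb Ef(\zeta)=f(0)+f'(0)\tag{1}$$
for every $f$ holomorphic near the disc $|\zeta|\le4$. A label weighted by $\zeta$ thus affects the mean of any holomorphic computation only linearly.

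The iterates may leave the box, so we extend the link. Fix a large integer $L$, and set $\sigma=(2L)^{-1/2}$ and $\rho=c_1\sigma$. Let $\tau$ be the clipping map onto $[-B-1,B+1]$, convolved with the $N(0,\sigma^2)$ density. It is an entire function. Let $\psi$ be an odd $C^1$ function with $\psi(b)=b$ for $|b|\le\rho$, with $0\le\psi'\le1$, and with $|\psi|\le2\rho$. Apply $\chi(a+ib)=\tau(a+i\psi(b))$ coordinatewise, and define on $\mathbb C^K$
$$g(u)=K\nabla\Phi(\chi(u)),\qquad \pi(u)=\kappa\,(u-\chi(u))+\Pi u .$$

**Algorithm 1 (Estimator).** The input is a labeled set $A$, a ridge parameter $\lambda\ge0$, and $L$.

1. Let $M=M(A)=\lambda I+\sum_{s\in A}x_sx_s^T$.
2. Assign the points independently and uniformly to batches $I_1,\dots,I_L$. Repeat until
$$\tfrac12M\preceq\lambda I+L\sum_{s\in I_k}x_sx_s^T\preceq\tfrac32M\quad\text{for all }k.\tag{2}$$
3. Draw independent copies $\zeta_s$ of $\zeta$. Starting from $W_0=0$, with a small constant step size $\eta$, compute for $k=1,\dots,L$
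$$W_k=W_{k-1}+\eta\Big(L\sum_{s\in I_k}\Big[\zeta_s\big(Ky_s-g(W_{k-1}x_s)\big)-\pi(W_{k-1}x_s)\Big]x_s^T-\lambda W_{k-1}\Big)M^{-1}.$$
4. Return $\hat p(x)=\operatorname{Re}g(W_Lx)/K$.

### 3.2. The query rule

Put $h_0=c_0/(KL^4)$. Call a set $A$ *spread* if $M(A)$ is invertible and $\|x_s\|^2_{M(A)^{-1}}\le h_0$ for all $s\in A$. Unions of spread sets are spread. For $\lambda>0$, every set therefore has a largest spread subset, which we call its *core*. The core is found by repeatedly deleting a point that violates the inequality. Cohen et al. (2015) use a related reweighting to flatten leverage scores.

We apply the BBQ rule of Cesa-Bianchi et al. (2009) to the core.

**Algorithm 2 (Selective sampler).** Given $\epsilon$ and $\delta$, set
$$\lambda=\omega^{-2},\qquad L=\Big\lceil\frac1c\log\frac{2TdK(1+v/\epsilon^2)}{\delta}\Big\rceil,\qquad h=\min\Big\{h_0,\frac{c\,\epsilon^2}{vL^3}\Big\}.$$
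On round $t$:

1. Let $A_t$ be the core of the points queried so far, and let $M_t=M(A_t)$.
2. Obtain $\hat p$ from Algorithm 1 on $A_t$, refitting only when the core changes.
3. Predict $\hat y_t\in\arg\min_a\langle C_a,\hat p(x_t)\rangle$.
4. Query $y_t$ if $\|x_t\|^2_{M_t^{-1}}>h$.

The expected number of arithmetic operations and evaluations of $g$ and $\pi$ is polynomial.

## 4. Main results and their consequences

### 4.1. Estimation, regret and label complexity

Our first result concerns a fixed design.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $A$ be a fixed spread set of at most $n$ points, and let $L\ge c^{-1}\log(2ndK)$. Fix $\alpha\in\mathbb R^K$ and a point $x$ with $\|W^*x\|_\infty\le B$ and $\|x\|^2_{M^{-1}}\le h_0$. Then Algorithm 1 satisfies*
$$|\langle\alpha,\mathbb E\hat p(x)-p(x)\rangle|\lesssim\frac{\|\alpha\|_2}{\sqrt K}\Big(\sqrt\lambda\,\omega\,\|x\|_{M^{-1}}+e^{-cL}\Big),$$
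*and, with probability at least $1-e^{-L}$,*
$$|\langle\alpha,\hat p(x)-\mathbb E\hat p(x)\rangle|\lesssim L^{3/2}\,\frac{\|\alpha\|_2}{\sqrt K}\,\|x\|_{M^{-1}} .$$
*Both statements hold conditionally on any batches satisfying (2).*

Up to logarithms, this is the accuracy obtained by drawing $\|x\|_{M^{-1}}^{-2}$ labels at $x$ itself. With $\lambda=0$, the bias is exponentially small in $L$. For $K=2$, the leverage scores need only be inverse polylogarithmic, whereas Jun et al. (2021) require them to be $O(1/d)$.

**Theorem 2.** *Under Assumptions 1 and 2, for every cost matrix, Algorithm 2 makes*
$$N_T=\widetilde O\Big(dK+\frac{dv}{\epsilon^2}\Big)$$
*queries. With probability at least $1-\delta$, it has $\mathrm{reg}_t\le\epsilon$ on every unqueried round, and*
$$R_T\le\epsilon T_\epsilon+\widetilde O\Big(\frac{dv}{\epsilon}+dK\sqrt v\Big).$$

### 4.2. Lower bounds

Call an algorithm *$(N,\epsilon)$-accurate* at a horizon $T\ge100(N+d)$ if the following holds on every instance with $B=2$, $R=1$ and $\omega=2\sqrt d$. With probability at least $0.99$, it makes at most $N$ queries and has $\mathrm{reg}_t>\epsilon$ on fewer than $T/(400(N+d))$ rounds. Algorithm 2 meets this requirement once $T$ exceeds a constant times the square of its label bound. Put $\Lambda=\log(dK/\epsilon)$.

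**Theorem 3.** *Consider the logistic link, a balanced $C\in[0,1]^{K\times K}$, and $\epsilon\le v/8$. Every $(N,\epsilon)$-accurate algorithm satisfies the following.*

*(a) $N\ge c\,dv/\epsilon^2$.*

*(b) $N\ge c\,dK^{1-1/\ell}/\Lambda$ for every integer $1\le\ell\le\log_2K$ such that $\epsilon\le v\,(c/\Lambda)^{5\ell}$ and $d\ge K^{1/\ell}\Lambda^2/c$.*

**Corollary 1.** *In the setting of Theorem 3, fix $\mu\in(0,1]$. Suppose $\epsilon\le vK^{-\mu}/8$ and $d\ge(\Lambda/c)^{12/\mu}$, and let $T$ be a sufficiently large polynomial in $dK/\epsilon$. Then the least $N$ admitting an $(N,\epsilon)$-accurate algorithm is*
$$\widetilde\Theta\big(dK+dv/\epsilon^2\big),$$
*where the powers of the logarithms depend on $\mu$.*

Smoothness and strong convexity alone do not give an additive bound.

**Theorem 4.** *Fix an even $\ell\ge2$, and let $c$ depend on $\ell$. Let $K\ge1/c$ be divisible by four. Let $C$ charge $1$ for confusing two equal groups of classes and $0$ otherwise. There is a link that is $\frac1{16K}$-strongly convex and $\frac3{16K}$-smooth on sum-zero vectors, with the following property. If $\epsilon\le c/\Lambda$ and $d\ge K^{1/\ell}\Lambda^2/c$, then every $(N,\epsilon)$-accurate algorithm has*
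$$N\ge\frac{c\,dK^{1-1/\ell}}{\epsilon^2\Lambda^3}.$$

### 4.3. Specific cost matrices

The three examples of Agarwal (2013) are all balanced. The middle column below evaluates his label bound with the condition number set to a constant. That bound does not require the covariates to be fixed in advance. Logarithms are omitted.

| Costs | $v(C)$ | Agarwal (2013) | Theorem 2 |
|---|---|---|---|
| 0/1 loss | $2/K$ | $d^2K/\epsilon^2$ | $dK+d/(K\epsilon^2)$ |
| $m$ equal groups | $2/m$ | $d^2K^2/(m\epsilon^2)$ | $dK+d/(m\epsilon^2)$ |
| Distance in a complete binary tree | $\Theta(1)$ | $d^2K^2/\epsilon^2$ | $dK+d/\epsilon^2$ |

Suppose the classes in each of $m$ groups were known to share a weight vector. The logistic problem would reduce to $m$ classes with 0/1 loss, and Theorem 3(a) would still require order $d/(m\epsilon^2)$ labels. Aligning the weights with the costs can therefore save only the additive term.

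### 4.4. A consequence for bandits

Suppose that each round offers finitely many arms, whose feature vectors are fixed in advance and satisfy Assumption 1. Playing $x$ reveals a label $y$ with mean $p(x)$ and earns $\langle\alpha,y\rangle$, for a known $\alpha\in[0,1]^K$.

**Corollary 2.** *Under Assumption 2, an efficient algorithm has pseudo-regret $\widetilde O(\sqrt{dT}+dK)$ with high probability. The dependence on the number of arms is polylogarithmic.*

The $\sqrt T$ terms of Amani & Thrampoulidis (2021) and Zhang & Sugiyama (2023) grow polynomially with $K$, although those results also allow infinitely many arms.

## 5. Discussion

In the logistic model with bounded scores, the number of parameters sets a one-time price in labels. Beyond that price, the cost of accuracy is governed by $d\,v(C)$.

Three limits remain. First, the covariates may not depend on earlier labels. Second, our constants grow exponentially with $B$, and we have not optimized the logarithms or tested the method numerically. Third, the lower bound on the additive term uses weights of norm close to $\sqrt d$. That term might be smaller when $R\omega$ is constant.

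## References

Agarwal, A. Selective sampling algorithms for cost-sensitive multiclass prediction. *ICML*, 2013.

Aida, S. and Stroock, D. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.

Amani, S. and Thrampoulidis, C. UCB-based algorithms for multinomial logistic regression bandits. *NeurIPS*, 2021.

Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

Cesa-Bianchi, N., Gentile, C., and Orabona, F. Robust bounds for classification via selective sampling. *ICML*, 2009.

Chen, Y. and Biros, G. FIRAL: An active learning algorithm for multinomial logistic regression. *NeurIPS*, 2023.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Dekel, O., Gentile, C., and Sridharan, K. Robust selective sampling from single and multiple teachers. *COLT*, 2010.

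Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

Jun, K.-S., Jain, L., Mason, B., and Nassif, H. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.

Koltchinskii, V. and Zhilova, M. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

Krishnamurthy, A., Agarwal, A., Huang, T.-K., Daumé III, H., and Langford, J. Active learning for cost-sensitive classification. *ICML*, 2017.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

Li, L., Lu, Y., and Zhou, D. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. Preprint, 2024.

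Mason, B., Jun, K.-S., and Jain, L. An experimental design approach for regret minimization in logistic bandits. *AAAI*, 2022.

Njike, B. N. and Siebert, X. Nonparametric active learning for cost-sensitive classification. arXiv:2310.00511, 2023.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Sekhari, A., Sridharan, K., Sun, W., and Wu, R. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.

Stefanski, L. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

Sur, P. and Candès, E. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Zhang, Y.-J. and Sugiyama, M. Online (multinomial) logistic bandit: Improved regret and constant computation cost. *NeurIPS*, 2023.

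---

# Supplementary material

## A. Proof of Theorem 1

We first show that each update contracts. A Poincaré inequality then shows that all predicted scores concentrate. Their imaginary parts have mean zero, so they stay in the strip where the computation is holomorphic. There, (1) lets us replace each label by its mean without changing the expected output. With the labels replaced by their means, contraction gives convergence to $W^*$.

We regard complex vectors and matrices as real Euclidean spaces, so Jacobians are real-linear maps. For a random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We choose $c_1$ first, then $\eta$, and finally $c_0$. The implicit constants in this section do not depend on $c_0$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_s$ be independent centered $m\times m$ matrices of norm at most $b$. If $\sum_s\mathbb EX_sX_s^T$ and $\sum_s\mathbb EX_s^TX_s$ have norm at most $w$, then
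$$\mathbb P\Big(\Big\|\sum_sX_s\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2}{2w+2bt/3}\Big).$$

Put $z_s=M^{-1/2}x_s$, $z=M^{-1/2}x$, $V_k=W_kM^{1/2}$, $V^*=W^*M^{1/2}$ and $E=\lambda M^{-1}$. The update becomes $V_k=U_k(V_{k-1})$, where
$$U_k(V)=V+\eta\Big(L\sum_{s\in I_k}\big[\zeta_s(Ky_s-g(Vz_s))-\pi(Vz_s)\big]z_s^T-VE\Big).$$
Condition (2) says that $E+L\sum_{s\in I_k}z_sz_s^T$ lies between $I/2$ and $3I/2$. By matrix Bernstein with $b=w=Lh_0$, a random partition violates it with probability at most $2dLe^{-c/(Lh_0)}\le1/2$. From now on we fix batches satisfying (2).

### A.1. Contraction

**Lemma 1.** *For a sufficiently small $c_1$, the following hold.*

*(a) The maps $g$ and $\pi$ are $C^1$ and commute with conjugation. They are holomorphic on $\{\|\operatorname{Im}u\|_\infty<\rho\}$.*

*(b) Everywhere, $\|g\|_\infty\le\kappa$, the Jacobians $Dg$ and $D\pi$ have norm $O(1)$, and $\langle w,(Dg+D\pi)w\rangle\ge\|w\|^2/(4\kappa)$.*

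*(c) If $u\in[-B,B]^K$ and $\Pi u=0$, then $\|g(u)-K\nabla\Phi(u)\|+\|\pi(u)\|\lesssim\sqrt Ke^{-L}$.*

*Proof.* On the real line, $|\tau|\le B+1$ and $0\le\tau'\le1$. On $[-B,B]$, the Gaussian tail gives $|\tau(a)-a|\le e^{-1/(2\sigma^2)}=e^{-L}$. This proves (c).

The function $\tau''$ is a difference of two Gaussian densities, so $|\tau''|\le2/\sigma$ within distance $\sigma$ of the real line. Hence
$$|\tau'(a+i\psi(b))-\tau'(a)|\le4c_1,\qquad|\chi(a+ib)-\tau(a)|\le4c_1 .$$
Thus $\chi(u)$ lies well inside the domain of Assumption 2. This gives (a) and the norm bounds in (b).

By Cauchy's estimate along a complex line, $K\nabla^2\Phi(\chi(u))$ is within $O(c_1)$ of the real matrix $H=K\nabla^2\Phi(\tau(\operatorname{Re}u))$. Also, $D\chi$ is within $O(c_1)$ of $I-S$, where $S$ is diagonal on $\mathbb R^{2K}$ with entries in $[0,1]$. So $Dg+D\pi$ is within $O(c_1)$ of $H(I-S)+\kappa S+\Pi$. Since $0\preceq H\preceq\kappa I$,
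$$\langle w,HSw\rangle\le\tfrac12\langle w,Hw\rangle+\tfrac\kappa2\langle w,Sw\rangle .$$
The quadratic form of $H(I-S)+\kappa S+\Pi$ is therefore at least $\frac12\langle w,(H+\Pi)w\rangle\ge\|w\|^2/(2\kappa)$. Taking $c_1$ small completes the proof. ∎

**Lemma 2.** *There are constants $\eta,c_2>0$ with the following property. Fix the labels. Let $J$ be the Jacobian of $U_k$ at a fixed point, or its average over a fixed segment. Then $\|J\|_{\rm op}\le2$ always, and $\mathbb E\|J\|_{\rm op}^L\le(1-c_2)^L$.*

*Proof.* We have $J=I-\eta\mathcal A$, where
$$\mathcal A\Delta=L\sum_{s\in I_k}\big((\zeta_sG_s+P_s)\Delta z_s\big)z_s^T+\Delta E .$$
The maps $G_s$ and $P_s$ are deterministic and satisfy the bounds on $Dg$ and $D\pi$ in Lemma 1(b). By (2) and Cauchy–Schwarz, $\|\mathcal A\|_{\rm op}\lesssim1$ always. Since $\mathbb E\zeta_s=1$, we also have $\langle\Delta,\mathbb E\mathcal A\Delta\rangle\ge\|\Delta\|_F^2/(8\kappa)$. A small $\eta$ therefore gives $\|J\|_{\rm op}\le2$ and $\|\mathbb EJ\|_{\rm op}\le1-3c_2$.

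Apply matrix Bernstein to $J-\mathbb EJ$, with $b,w\lesssim Lh_0$. Its norm exceeds $c_2$ with probability at most $4Kde^{-L^3}$. Hence
$$\mathbb E\|J\|_{\rm op}^L\le(1-2c_2)^L+2^L\cdot4Kde^{-L^3}\le(1-c_2)^L.\qquad∎$$

### A.2. Concentration

Write $\zeta_s=4r_se^{i\theta_s}$. Setting $r_s=0$ erases both $\theta_s$ and $y_s$. For this reason, derivatives in the radii control all of the randomness, including the discrete labels.

**Lemma 3.** *Let $F$ be a bounded real function of the independent triples $(r_s,\theta_s,y_s)$ that is $C^1$ in the radii. Suppose $F$ does not depend on $(\theta_s,y_s)$ when $r_s=0$. Then for $q\ge2$,*
$$\|F-\mathbb EF\|_q\le q\,\big\|\,|\nabla_rF|\,\big\|_q .$$

*Proof.* Fix all triples except the $s$th. The conditional variance is at most $\mathbb E(F-F|_{r_s=0})^2$. Since $r_s$ is uniform, Cauchy–Schwarz bounds this by $\mathbb E(\partial F/\partial r_s)^2$. The Efron–Stein inequality gives $\operatorname{Var}F\le\mathbb E|\nabla_rF|^2$.

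The passage to moments is standard (Aida & Stroock, 1994). Center $F$, and put $a_q=\|F\|_q$ and $b=\|\,|\nabla_rF|\,\|_q$. For $q>2$, apply the variance bound to $|F|^{q/2}$ and use Hölder's inequality. This gives $a_q^q-a_{q/2}^q\le q^2a_q^{q-2}b^2/4$, and hence $a_q^2\le a_{q/2}^2+q^2b^2/4$. Iterating down to $a_2\le b$ yields $a_q^2\le(1+q^2/3)b^2\le q^2b^2$. ∎

We need concentration for modified labels as well. Call the labels *admissible* if they are independent random vectors in the simplex with $\mathbb Ey_{s,i}\le\kappa/K$ for all $s$ and $i$.

**Lemma 4.** *Suppose the labels are admissible. For any $k\le L$, any $z'\in\mathbb R^d$, and any $1$-Lipschitz $C^1$ function $f:\mathbb C^K\to\mathbb R$,*
$$\|f(V_kz')-\mathbb Ef(V_kz')\|_L\lesssim L^{3/2}\sqrt K\,\|z'\| .$$

*Proof.* Let $F=f(V_kz')$, and let $Q_j$ be its gradient with respect to $V_j$. With $J_i=DU_i(V_{i-1})$,
$$\|Q_j\|_F\le\|z'\|\prod_{j<i\le k}\|J_i\|_{\rm op}.$$
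Condition on all labels and apply Lemma 2 to successive batches. The conditional $L$th moment norm of this product is at most $(1-c_2)^{k-j}$.

Let $Q_j^i$ be the $i$th row of $Q_j$. For $s\in I_j$, Jensen's inequality and $\|g\|^2\le\kappa^2K$ give
$$\Big(\frac{\partial F}{\partial r_s}\Big)^2\lesssim L^2\Big(K^2\sum_iy_{s,i}|Q_j^iz_s|^2+K\|Q_jz_s\|^2\Big).$$
Put $\Gamma_j=\max_i\|\sum_{s\in I_j}y_{s,i}z_sz_s^T\|_{\rm op}$. Summing over the batch and using (2),
$$\sum_{s\in I_j}\Big(\frac{\partial F}{\partial r_s}\Big)^2\lesssim(L^2K^2\Gamma_j+LK)\,\|Q_j\|_F^2 .$$

Each matrix in the definition of $\Gamma_j$ has mean of norm $O(1/(KL))$. Apply matrix Bernstein with $b=h_0$ and $w\lesssim h_0/(KL)$. It gives $\Gamma_j\lesssim1/(KL)$ except with probability $2Kde^{-L^3}$. Since $\Gamma_j\le2/L$ always, $\|\Gamma_j\|_L\lesssim1/(KL)$. Therefore
$$\big\|\,|\nabla_rF|\,\big\|_L\lesssim\sqrt{LK}\,\|z'\|\sum_{j\le k}(1-c_2)^{k-j}\lesssim\sqrt{LK}\,\|z'\| .$$
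Lemma 3 completes the proof. ∎

### A.3. Removing the label noise

Let $\hat p^\circ$ be the output of Algorithm 1 when every $y_s$ is replaced by $p_s=p(x_s)$.

**Lemma 5.** $|\mathbb E\langle\alpha,\hat p(x)-\hat p^\circ(x)\rangle|\le2\kappa ne^{-L}\|\alpha\|/\sqrt K$.

*Proof.* We replace the labels one at a time, as in Lindeberg's method. Fix $s\in I_j$, with each other label either genuine or already replaced.

Let $Y$ be the maximum of $\|\operatorname{Im}V_kz'\|_\infty$ over all $k\le L$, where $z'$ ranges over $z$ and the design points. Let $\mathcal B$ be the event that $Y\ge\rho$ for some value $|\zeta_s|\le4$ and some value $y_s\in\{e_1,\dots,e_K,p_s\}$. This event depends only on the variables with indices other than $s$.

*The event $\mathcal B$ is rare.* For this step, draw $y_s$ uniformly from the $K+1$ listed values. The labels remain admissible. Conjugating all the weights preserves their law and conjugates every $V_k$, so $\mathbb E\operatorname{Im}V_kz'=0$. By Lemma 4, each coordinate of $\operatorname{Im}V_kz'$ has $L$th moment norm $O(\sqrt{c_0/L})$. Recall that $\rho=c_1/\sqrt{2L}$. Markov's inequality and a union bound over $LK(n+1)\le e^{2L}$ coordinates give
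$$\mathbb P(Y\ge\rho/2)\le\big(O(\sqrt{c_0})\big)^L .$$

Every update is $2$-Lipschitz, so $Y$ is Lipschitz in $\zeta_s$ with constant $O(LKh_02^L)\le2^L$. On $\mathcal B$, we therefore have $Y\ge\rho/2$ for one value of $y_s$ and for all $\zeta_s$ within $t=\rho2^{-L-1}$ of some point of the disc. Such a neighborhood has probability $\gtrsim t^4$: a factor $t$ for the radius and $t^3$ for the angle. Hence
$$\mathbb P(Y\ge\rho/2)\ge e^{-O(L)}\,\mathbb P(\mathcal B).$$
For a small enough $c_0$, the two displays give $\mathbb P(\mathcal B)\le e^{-L}$.

*Outside $\mathcal B$, the replacement is exact.* Fix the other variables outside $\mathcal B$, and put $g_s=g(V_{j-1}z_s)$. The number $\alpha^Tg(V_Lz)/K$ depends on $(\zeta_s,y_s)$ only through $\zeta_s(Ky_s-g_s)$. Call this function $\Psi$. By Lemma 1(a), $\Psi$ is holomorphic on an open set containing the $K+1$ discs $\{\zeta(Ky-g_s):|\zeta|\le4\}$. So (1) gives
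$$\mathbb E_\zeta\Psi\big(\zeta(Ky-g_s)\big)=\Psi(0)+D\Psi(0)(Ky-g_s)$$
for each listed $y$. The right side is affine in $y$. Its average over a genuine label thus equals its value at $p_s$.

Since $|\Psi|\le\kappa\|\alpha\|/\sqrt K$ always, one replacement changes the mean by at most $2\kappa e^{-L}\|\alpha\|/\sqrt K$. Summing over $s$ proves the lemma. ∎

**Proof of Theorem 1.** The map $u\mapsto\langle\alpha,\operatorname{Re}g(u)\rangle/K$ is $O(\|\alpha\|/K)$-Lipschitz. The deviation bound follows from Lemma 4 and Markov's inequality.

For the bias, Lemma 5 lets us take $y_s=p_s$ for all $s$. We have $\|V^*E\|_F\le\sqrt{\lambda K}\,\omega$, so Lemma 1(c) gives
$$\|U_k(V^*)-V^*\|_F\lesssim\sqrt K\,\big(\sqrt\lambda\,\omega+Lne^{-L}\big).$$
Apply Lemma 2 to the segment from $V^*$ to $V_{k-1}$, conditionally on the earlier batches. This yields
$$\mathbb E\|V_k-V^*\|_F\le(1-c_2)\,\mathbb E\|V_{k-1}-V^*\|_F+O\big(\sqrt K(\sqrt\lambda\,\omega+Lne^{-L})\big).$$
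The initial error satisfies $\|V^*\|_F^2\le nKB^2+\lambda K\omega^2$. By the lower bound on $L$,
$$\mathbb E\|V_L-V^*\|_F\lesssim\sqrt K\,\big(\sqrt\lambda\,\omega+e^{-cL}\big).$$
Multiply by the Lipschitz constant $O(\|\alpha\|\|z\|/K)$. Finally, Lemma 1(c) compares $g(W^*x)/K$ with $p(x)$. ∎

## B. Proofs of Theorem 2 and Corollary 2

The core lags behind the queried set, so the usual determinant argument needs a modification. Put $\Gamma=d\log(1+TR^2\omega^2)$.

**Lemma 6.** *For every $h'\le h_0$, at most $3\Gamma/h'$ queried rounds have $\|x_t\|^2_{M_t^{-1}}>h'$.*

*Proof.* Write $\mathcal D(U)=\log\det M(U)$. Let $A$ be the core of $Q$, and let $A\subsetneq U\subseteq Q$. Then $U$ is not spread, so one of its points has leverage above $h_0$. That point lies outside $A$, and deleting it lowers $\mathcal D$ by more than $h_0$. Repeating the deletion gives
$$h_0\,|U\setminus A|\le\mathcal D(U)-\mathcal D(A).\tag{3}$$

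Suppose a query on round $t$ enlarges the core from $A$ to $A'$, and let $\Delta=\mathcal D(A')-\mathcal D(A)$. By maximality of the old core, $t\in A'$. Applying (3) to $A'\setminus\{t\}$ shows that at most $\Delta/h_0$ other points enter the core. If round $t$ is itself counted in the lemma, then $\Delta\ge\log(1+h')\ge h'/2$. So at most $3\Delta/h'$ counted rounds enter the core at this step.

Sum over these steps, and apply (3) to the points outside the final core. The total increase of $\mathcal D$ is at most $\Gamma$. ∎

**Proof of Theorem 2.** Lemma 6 with $h'=h$ gives the query bound.

The sets $A_t$ depend only on the covariates, so Theorem 1 applies on each round with $\|x_t\|^2_{M_t^{-1}}\le h_0$. Take a union bound over these rounds and the vectors $\alpha=C_a-C_b$. Our choice of $L$ makes $e^{-cL}\le\sqrt h$. Since $\hat y_t$ minimizes the estimated cost, with probability $1-\delta$ all these rounds satisfy
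$$\mathrm{reg}_t\le\max_{a,b}\langle C_a-C_b,\,p(x_t)-\hat p(x_t)\rangle\lesssim L^{3/2}\sqrt v\,\big(\|x_t\|_{M_t^{-1}}+\sqrt h\big).$$
On unqueried rounds this is at most $\epsilon$, so they contribute at most $\epsilon T_\epsilon$.

Split the queried rounds with leverage in $(h,h_0]$ into dyadic ranges. By Lemma 6 they contribute $O(L^{3/2}\Gamma\sqrt{v/h})=\widetilde O(dv/\epsilon+d\sqrt{Kv})$. At most $3\Gamma/h_0=\widetilde O(dK)$ rounds remain. Each has excess cost at most $\kappa\sqrt v$, because $\|p(x_t)\|_2\le\kappa/\sqrt K$. ∎

**Proof of Corollary 2.** We use the layered elimination scheme of Auer (2002). Take layers $j=1,\dots,J$ with $\epsilon_j=2^{-j}$ and $\epsilon_J\asymp\min\{1,\sqrt{d/T}\}$. Each layer keeps its own data and runs the rule of Algorithm 2 with $v=1$ and accuracy $\epsilon_j$. We enlarge $L$ to allow a union bound over arms and layers.

On each round, start at the first layer with all arms active. If the current layer would query some active arm, play it and give the label only to that layer. Otherwise, discard the arms whose estimated reward is more than $2\epsilon_j$ below the best, and move to the next layer. After the last layer, play any active arm.

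The design and the active arms of a layer depend only on the randomness of earlier layers. Theorem 1 therefore applies conditionally, and with high probability all estimates used at layer $j$ are accurate to $\epsilon_j$. The best arm then survives, and an arm played at layer $j$ has gap at most $8\epsilon_j$. By Lemma 6, the regret is at most
$$4T\epsilon_J+\sum_j8\epsilon_j\,\widetilde O(dK+d/\epsilon_j^2)=\widetilde O(\sqrt{dT}+dK).\qquad∎$$

## C. Proofs of the lower bounds

We may stop an accurate algorithm from querying after $N$ labels without affecting its guarantee. Our streams consist of $n\le100(N+d)$ *runs*. Each run repeats one point $\lfloor T/n\rfloor$ times, and the leftover rounds use $x=0$. An excess cost above $\epsilon$ on half of one run already violates the allowance in the definition of accuracy.

For Theorem 3, choose $\beta=C_a-C_b$ with $\|\beta\|^2=Kv$. Then $\sum_j\beta_j=0$ and $|\beta_j|\le1$. Let $\mathcal Y_+$ be the set of classes $k$ with $\langle\beta,C_k-C_b\rangle\ge Kv/2$. Every class in its complement $\mathcal Y_-$ has $\langle-\beta,C_k-C_a\rangle\ge Kv/2$.

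### C.1. Proof of Theorem 3(a)

Use the runs $e_1,\dots,e_d$. Under $W^*=0$, some run $i$ receives at most $N/d$ queries in expectation. For some sign $\varsigma$, with probability at least $1/2$, at least half of the predictions in that run lie in $\mathcal Y_\varsigma$.

Change column $i$ of $W^*$ so that $p(e_i)=(\mathbf 1+\varsigma t\beta)/K$, where $t=4\epsilon/v\le1/2$. The centered scores are at most $2$ in absolute value. Every prediction in $\mathcal Y_\varsigma$ now has excess cost at least $tv/2=2\epsilon$ at $e_i$.

We use the inequality
$$-\log(1+u)\le-u+u^2\qquad(|u|\le1/2).\tag{4}$$
It bounds the relative entropy from the old transcript law to the new one by $(N/d)t^2v=16N\epsilon^2/(dv)$. If $N<c\,dv/\epsilon^2$, Pinsker's inequality shows that the algorithm fails with probability at least $0.4$. ∎

### C.2. Two priors that are hard to distinguish

Norms and Fourier coefficients in this section refer to the uniform measure on $\{\pm1\}^d$. The noise operator $\mathrm T_\varrho$ multiplies the degree-$k$ part $f_{=k}$ by $\varrho^k$. Hypercontractivity (O'Donnell, 2014, Chapters 9–10) states that $\|\mathrm T_\varrho f\|_q\le\|f\|_p$ whenever $1<p\le q$ and $\varrho^2\le(p-1)/(q-1)$. In particular, $\|f\|_4\le3^{\ell/2}\|f\|_2$ when $f$ has degree at most $\ell$.

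**Lemma 7.** *Let $f$ be a symmetric function with $f_{=\ell}\ne0$. There is $\phi:\{\pm1\}^d\to[-1,1]$ with no Fourier terms of degree below $\ell$ such that*
$$\hat\phi(S)^2\le4^{-|S|}\binom d{|S|}^{-1},\qquad\gamma:=\mathbb E[\phi f]\ge\frac{\|f_{=\ell}\|_2^3}{4\cdot8^\ell\,\|f\|_2^2}.$$

*Proof.* Let $P$ have degree below $\ell$, and put $G=\mathrm T_{1/2}f-P$. Then $\|G\|_2\ge2^{-\ell}\|f_{=\ell}\|_2$. Apply hypercontractivity separately to the degrees below $\ell$ and to the rest. This gives
$$\|G\|_4\le3^{\ell/2}\|G\|_2+\|f\|_2\le2^{\ell+1}\|G\|_2\,\|f\|_2/\|f_{=\ell}\|_2 .$$
By Hölder's inequality, $\|G\|_1\ge\|G\|_2^3/\|G\|_4^2$, which is at least the claimed bound on $\gamma$.

Linear programming duality now gives $\phi_0$ with $|\phi_0|\le1$ that is orthogonal to every such $P$ and has at least this correlation with $\mathrm T_{1/2}f$. Averaging over permutations makes $\phi_0$ symmetric. Take $\phi=\mathrm T_{1/2}\phi_0$. The coefficient bound follows from symmetry and Parseval's identity. ∎

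Both remaining proofs use the following experiment.

* There are $n=100(N+d)$ runs, at the points $\xi_i/\sqrt d$, where the $\xi_i\in\{\pm1\}^d$ are independent and uniform.
* There are hidden vectors $w_1,\dots,w_{K'}\in\{\pm1\}^d$, where $K/2\le K'\le K$.
* A *trial* at $\xi$ reveals a uniform index $j$ and a bit with mean $q(w_j\circ\xi)$. Here $\circ$ is the coordinatewise product. The values of $q$ lie in a subinterval of $[1/11,10/11]$ of length at most $b\le1$.
* Each label is computed from a sequence of trials. Every trial ends that sequence with conditional probability at least $1/11$.

Under $\mathbb P_0$, the hidden vectors are independent and uniform. Fix numbers $\beta_j\in[-1,1]$ and a function $\phi$ from Lemma 7. Under $\mathbb P_{i,\varsigma}$, given the points, the hidden vectors are independent with densities $1+\varsigma\beta_j\phi(w_j\circ\xi_i)/2$.

**Lemma 8.** *Suppose $Nb^2\le c\,dK^{1-1/\ell}/\Lambda$ and $d\ge K^{1/\ell}\Lambda^2/c$. For any partition of the classes into $\mathcal Y_+$ and $\mathcal Y_-$, there are $i$ and $\varsigma$ with the following property. With $\mathbb P_{i,\varsigma}$-probability at least $0.4$, at least half of the predictions in run $i$ lie in $\mathcal Y_\varsigma$.*

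*Proof.* Under $\mathbb P_0$, some run $i$ contains a query with probability at most $0.01$. So for some $\varsigma$, with probability at least $0.49$, this run has no query and at least half of its predictions lie in $\mathcal Y_\varsigma$. This event is determined by a transcript consisting of the algorithm's coins, the points $\xi_1,\dots,\xi_i$, and the trials before run $i$. It suffices to show that the transcript has nearly the same law under $\mathbb P_{i,\varsigma}$.

Each trial involves one hidden vector, so the posterior under $\mathbb P_0$ is a product of densities $\nu_j$. The likelihood ratio of the transcript is therefore
$$\prod_j(1+\varsigma\beta_jm_j/2),\qquad m_j=\mathbb E_{w\sim\nu_j}\phi(w\circ\xi_i).$$
Since $\mathbb E_0m_j=0$, inequality (4) bounds the relative entropy by $\sum_j\mathbb E_0m_j^2$.

A trial selects $j$ with probability $1/K'$. The $\chi^2$ divergence between any two possible laws of its bit is $O(b^2)$. By Bayes' rule, each trial thus multiplies $\|\nu_j\|_2^2$ by at most $1+O(b^2/K)$ in conditional expectation. There are $O(N+\Lambda)$ trials, except with probability $e^{-20\Lambda}$. Apply Markov's inequality to the associated supermartingale. Except with probability $2e^{-20\Lambda}$,
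$$\|\nu_j\|_2^2\le e^D,\qquad\text{where }1\le D\lesssim Nb^2/K+\Lambda .$$

On this event, Jensen's inequality gives $\|\nu_j\|_{1+1/D}\le e$. Hypercontractivity then gives $\sum_{|S|=k}\hat\nu_j(S)^2\le e^2D^k$. Since $\xi_i$ is independent of $\nu_j$,
$$\mathbb E_{\xi_i}m_j^2=\sum_S\hat\phi(S)^2\hat\nu_j(S)^2\le\sum_{k\ge\ell}4^{-k}\min\{1,\,e^2(kD/d)^k\}.$$
Our hypotheses ensure that $20\Lambda D/d\le10^{-6}K^{-1/\ell}$. Splitting the sum at $k=20\Lambda$ bounds it by $10^{-5}/K+2e^{-20\Lambda}$. Hence $\sum_j\mathbb E_0m_j^2\le10^{-4}$. By Pinsker's inequality, the two transcript laws are within $0.01$ in total variation. ∎

Let $Z(\xi)=\sum_k\xi_k/\sqrt d$. Let $\widetilde Z$ be $Z$ clipped to $[-\Lambda/c_3,\Lambda/c_3]$, for a small absolute constant $c_3$. We will generate labels using $\widetilde Z$ and argue by contradiction, so we may assume $n\le200dK/\epsilon^2$. The densities of the hidden vectors are at most $3/2$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ no value $Z(w_j\circ\xi_k)$ is clipped. On that event, the labels below come from a valid instance.

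### C.3. Proofs of Theorem 3(b) and Corollary 1

We may assume that $\epsilon^2K/v$ is at least a large constant times $\Lambda$. Otherwise part (a) already gives $N\gtrsim dK/\Lambda$.

Take $K'=K$, $s=c_3/\Lambda$, $f=e^{s\widetilde Z}$, $q=f/4$ and $b=1$. The label is the index of the first trial whose bit is one. When nothing is clipped, this is the logistic model with rows $sw_j$. After centering the rows, it has $B=2$ and $\omega\le2\sqrt d$.

The Fourier expansion of $e^{sZ}$ gives
$$\|(e^{sZ})_{=\ell}\|_2\ge\binom d\ell^{1/2}\tanh(s/\sqrt d)^\ell\ge\Big(\frac{s}{2\sqrt\ell}\Big)^\ell .$$
By Hölder's and Hoeffding's inequalities, $\|e^{sZ}-f\|_2\lesssim e^{-\Lambda^2/(8c_3^2)}$. Since $\ell\le2\Lambda$, this is at most half of the preceding bound when $c_3$ is small. Lemma 7 and the hypothesis on $\epsilon$ now give $\gamma\ge22\epsilon/v$.

Suppose $N<c\,dK^{1-1/\ell}/\Lambda$. Apply Lemma 8 with the vector $\beta$ and the partition defined at the start of Section C. Under $\mathbb P_{i,\varsigma}$, the variables $X_j=f(w_j\circ\xi_i)$ are independent and lie in $[1/e,e]$. Their means are $\mathbb Ef+\varsigma\gamma\beta_j/2$.

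Suppose $\varsigma=+$; the other case is the same with $C_a$ in place of $C_b$. In run $i$, the excess cost of a class $k\in\mathcal Y_+$ is at least
$$\frac{\langle C_k-C_b,X\rangle}{\sum_jX_j}.$$
Because $C$ is balanced, the numerator has mean at least $\gamma Kv/4$. Also $\|C_k-C_b\|^2\le Kv$. By Hoeffding's inequality, the numerator is at least $\gamma Kv/8$ for all such $k$, except with probability $Ke^{-c\gamma^2Kv}\le0.01$. The denominator is at most $eK$. So every class in $\mathcal Y_+$ has excess cost at least $\gamma v/(8e)>\epsilon$.

With probability at least $0.38$, the instance is valid and the algorithm fails on it. This contradicts accuracy and proves Theorem 3(b). ∎

For Corollary 1, take $\ell=\lfloor\mu\log K/(5\log(\Lambda/c))\rfloor$. If $\ell\ge1$, then $K^{1/\ell}\le(\Lambda/c)^{10/\mu}$, and part (b) gives $N=\widetilde\Omega(dK)$. If $\ell=0$, then $K\le(\Lambda/c)^{5/\mu}$, and part (a) gives the same conclusion. Combine this with part (a) and Theorem 2. ∎

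### C.4. Proof of Theorem 4

Form $K'=K/2$ ordered pairs $(j,j')$, each containing one class from each group. Set $\beta_j=1$ if the first class of the pair is in the first group, and $\beta_j=-1$ otherwise. Orient the pairs so that $\sum_j\beta_j=0$. With $t_j=(u_j-u_{j'})/2$, define
$$\Phi(u)=\frac{\mathbf 1^Tu}K+\frac{\|(I-\Pi)u\|^2}{16K}+\frac1{16K}\sum_{j=1}^{K'}t_j|t_j| .$$
Its gradient is a probability vector on $[-2,2]^K$. On sum-zero vectors, the second term has Hessian $I/(8K)$. The gradient of the third term is $\frac1{16K}$-Lipschitz. This gives the stated convexity and smoothness.

Let $f=\widetilde Z/8+|\widetilde Z|/16$. As $d\to\infty$, the normalized symmetric multilinear polynomial of degree $\ell$, written as a polynomial in $Z$, converges to the normalized Hermite polynomial. By the central limit theorem, $16\|f_{=\ell}\|_2$ tends to the modulus of the $\ell$th Hermite coefficient of $|t|$. This is nonzero for even $\ell$. So Lemma 7 gives $\gamma\gtrsim1$, with a constant depending on $\ell$.

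Put $s=8\epsilon/\gamma$, and give the pair $(j,j')$ the rows $sw_j$ and $-sw_j$. The hypothesis on $\epsilon$ ensures that $s\Lambda/c_3\le1$. A label is then a single trial with $q=(1+sf)/2$, whose bit selects a class within the pair. Thus $b\lesssim\epsilon\Lambda$. If the theorem's bound fails, Lemma 8 applies. Take $\mathcal Y_+$ to be the second group and $\mathcal Y_-$ the first.

In run $i$, the probability of the first group minus that of the second is
$$\frac{2s}K\sum_j\beta_jf(w_j\circ\xi_i).$$
Under $\mathbb P_{i,\varsigma}$, this has mean $\varsigma s\gamma/2=4\varsigma\epsilon$ and variance at most $s^2/K$. For large $K$, Chebyshev's inequality puts it within $2\epsilon$ of its mean with probability at least $0.99$. Every prediction in $\mathcal Y_\varsigma$ then has excess cost at least $2\epsilon$. With probability at least $0.38$, the instance is valid and the algorithm fails on it, which contradicts accuracy. ∎
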